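# Sequential Cooperative Bayesian Inference Has No Universal Stability Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sequential Cooperative Bayesian Inference (SCBI), a teacher selects data by simulating a learner. Wang, Wang and Shafto conjectured that an error of size $\epsilon$ in the simulated prior causes failure with probability $O(\epsilon)$. We show that no fixed power of $\epsilon$ can replace this bound. For every $\alpha>0$ we construct a single positive matrix for which, from the uniform prior, every hypothesis fails with probability at least $c\epsilon^\alpha$ at all small $\epsilon$. The same happens when the priors agree and one row of the matrix is perturbed. With $m$ hypotheses our exponent is $O(1/\log\log m)$. In contrast, for every matrix and every direction of perturbation, the linear bound holds up to logarithmic factors at almost every prior.

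## 1. Introduction

A cooperative teacher adapts each example to what the learner currently believes. This requires a model of the learner, and such a model is never exact. Without feedback the teacher cannot detect the error, and eventually stops giving informative examples even if the learner has reached the wrong conclusion. How quickly this risk vanishes as the model improves determines how much common ground cooperation needs.

Wang, Wang and Shafto (2020), cited below as WWS, introduced SCBI and proved that it is consistent when the agents agree. For agents who disagree they ran simulations with three and four hypotheses. Their Conjecture 5.3 states that priors within distance $\epsilon$ give failure probability less than $\epsilon/\theta_0^T(h)$, where $\theta_0^T(h)$ is the teacher's prior on the true hypothesis. They also observed that the success rate varies continuously with the matrix.

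We ask how strong a general stability theorem can be. Even if the linear bound failed, one could hope for a bound such as $C\sqrt\epsilon$, with $C$ depending on the matrix and the prior. Our main result excludes every bound of this kind, for both types of perturbation. Our second result shows that the exponent is nevertheless $1$ at almost every prior, which agrees with the simulations.

Section 2 recalls the model. Section 3 states the lower bound and Section 4 describes the matrices behind it. Section 5 treats typical priors, Section 6 discusses related work, and Section 7 concludes. All proofs are in the appendices.

**Preliminaries.** The hypothesis set $\mathcal H$ has $m$ elements. We write $\Delta^\circ$ for the positive probability vectors on $\mathcal H$, $V$ for the vectors with sum zero, and $\|\cdot\|$ for the $\ell^1$ norm. Products, quotients and inequalities of vectors are entrywise, and $\mathscr N(f)=f/\sum_h f(h)$. For a probability vector $p$ put $\Sigma(p)=\operatorname{diag}(p)-pp^\top$, so that $\langle y,\Sigma(p)x\rangle=\operatorname{Cov}_p(y,x)$. Inverses and determinants of such matrices are taken on $V$. Permutations act by $(\gamma f)(h)=f(\gamma^{-1}h)$. Logarithms are natural.

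## 2. The Model

Let $\mathbf M$ be a positive $n\times m$ matrix with rows $\rho_d$, and let $w_d=1/n$. By Sinkhorn's theorem (1967), each $\theta\in\Delta^\circ$ has a positive *scaling vector* $v$, unique up to a scalar, such that

$$\theta=\sum_d w_d\,\mathscr N(\rho_dv).\tag{1}$$

The SCBI posterior after datum $d$ is $T_d\theta=\mathscr N(\rho_dv)$. The same definition applies to arbitrary positive weights $w_d$ with sum one. Rational weights describe an ordinary matrix with repeated rows.

**Failure probability.** The teacher holds a matrix and a prior $(\mathbf M,\theta_0^T)$, and the learner holds $(\mathbf L,\theta_0^L)$. Each updates with its own matrix, producing beliefs $\theta_k^T$ and $\theta_k^L$. To teach $h$, the teacher draws the next datum $d$ with probability $(T_d\theta_k^T)(h)/(n\theta_k^T(h))$. As in Definition 5.2 of WWS, the failure probability is

$$F_h=1-\lim_{k\to\infty}\mathbb E_h\,\theta_k^L(h),$$

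where $\mathbb E_h$ refers to this teaching process. The symbol $\mathbb E$ without a subscript refers to independent uniform data.

**Lemma 2.1.** *Under uniform data, both belief sequences are martingales, and*

$$\theta_0^T(h)F_h=\mathbb E\big[\theta_\infty^T(h)\,(1-\theta_\infty^L(h))\big]\ \ge\ \mathbb E\big(\theta_\infty^T(h)-\theta_\infty^L(h)\big)_+ .$$

**Currents.** Given probability vectors $p_d$ with weights $w_d$, let $\bar\Sigma=\sum_dw_d\Sigma(p_d)$, and assume that it is invertible on $V$. For $u\in V$ define the *potential* $x=\bar\Sigma^{-1}u$ and the *currents* $u_d=w_d\Sigma(p_d)x$. These are the currents through the data nodes when $u$ is injected into the electrical network with conductance $w_dp_d(h)$ between $d$ and $h$.

**Lemma 2.2.** *Every current satisfies $\|u_d\|\le\|u\|$. Each $T_d$ is a diffeomorphism of $\Delta^\circ$. If $p_d=T_d\theta$ for all $d$, then $\bar\Sigma\preceq\Sigma(\theta)$ and $DT_d(\theta)u=u_d/w_d$.*

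## 3. Instability

**Theorem 3.1.** *Let $r$ be a sufficiently large even integer, let $m=2r^{10}2^{r^3}$, and let $\theta_0\in\Delta^\circ$ be any prior. There are a positive $n\times m$ matrix $\mathbf M$ of rank $m$, a vector $u\in V$, a matrix $\mathbf A$ with one nonzero row, and constants $c,\epsilon_0>0$ with the following property. If the teacher holds $(\mathbf M,\theta_0)$ and the learner holds either*

$$(\mathbf M,\ \theta_0+\epsilon u)\qquad\text{or}\qquad(\mathbf M+\epsilon\mathbf A,\ \theta_0),$$

*then for every $h\in\mathcal H$ and every $0<\epsilon<\epsilon_0$,*

$$F_h\ge c\,\epsilon^{\alpha},\qquad \alpha=\frac{14}{\log r}\le\frac{42}{\log\log m}.$$

*Remark 1.* Rank $m$ implies the standing assumptions of WWS that $n\ge m$ and that no two columns are proportional. Normalizing the columns does not change SCBI. Since $\mathbf M$ is fixed as $\epsilon\to0$, the theorem refutes their conjecture for every norm and every constant, and with any positive universal exponent in place of $1$.

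*Remark 2.* Classical Bayesian inference with the same matrix is consistent from every positive prior (WWS, Theorem 3.1). Its failure probability under the first perturbation is zero.

The proof uses a belief that returns to a permuted copy of itself with probability more than $e^{-14r}$, while each return multiplies the disagreement between the agents by more than $r^r$.

**Proposition 3.2.** *For $r,m,\theta_0$ as above, there are a positive matrix of rank $m$, a group $G$ of permutations of $\mathcal H$ preserving its multiset of rows, a belief $\pi\in\Delta^\circ$, a vector $u^*\in V$ with $|u^*|=2\pi$, data $d_0,\dots,d_{b+1}$, and elements $\gamma_1,\dots,\gamma_{b+1}\in G$ such that:*

1. *$T_{d_0}\theta_0=\pi$, and $T_{d_i}\pi=\gamma_i\pi$ for $i\ge1$.*
2. *The copies of rows $d_1,\dots,d_{b+1}$ form more than a fraction $e^{-14r}$ of all rows.*
3. *Let $\mathcal C=\{tu^*+y:\ t\in\mathbb R,\ y\in V,\ \|y\|\le|t|/2\}$. For $i\ge1$ and nonzero $u\in\mathcal C$, the vector $\gamma_i^{-1}DT_{d_i}(\pi)u$ lies in the interior of $\mathcal C$ and has norm greater than $r^r\|u\|$.*

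## 4. The Construction

We connect more than $r^r$ data in series, so that the whole current passes through each of them. By Lemma 2.2, each then amplifies errors by the reciprocal of its small weight.

The difficulty is that the matrix must also contain such a circuit for every permuted copy of $\pi$. Separate rows for each copy would make a return far too unlikely. We therefore index the copies by points of a hypercube, and use rows that flip a few bits and depend only on those bits. Each such row serves a fraction $e^{-O(r)}$ of all copies. Further rows make equation (1) hold exactly without short-circuiting the series.

Throughout the construction and its analysis, $r$ is even and sufficiently large.

### 4.1 Hypotheses and the Recurrent Belief

Set $K=r^3$, $P=r^{10}$, and

$$\delta=e^{-13r},\quad\lambda=e^{-r^2},\quad\zeta=e^{-r^6},\quad\mu=e^{-r^7},\quad\kappa_+=\mu^{1/4},\quad\kappa_-=\mu^{3/4}.$$

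Let $B=\mathbb Z_r\times\{1,\dots,r^2\}$ be a set of $K$ bits, divided into blocks $B_i=\{i\}\times\{1,\dots,r^2\}$. The map $\operatorname{rot}$ adds one to the block index. Let $Q$ be the group of subsets of $B$, with symmetric difference written as $+$. Take

$$\mathcal H=\{+,-\}\times\mathbb Z_P\times Q .$$

A hypothesis $(s,t,j)$ has *side* $s$, *layer* $t$ and *position* $j$. The group $G$ is generated by the translations of position on either side separately, and by the shift $\tau(s,t,j)=(s,t+1,\operatorname{rot}j)$. Since $r$ divides $P$, the shift has order $P$.

Let $\beta_q$ be the distribution on $Q$ proportional to $q^{|j|}$. Its bits are independent with odds $q$. Let $\nu_i$ be the law of a subset of $B_{i\bmod r}$ containing each bit independently with probability $1/r$. Write $*$ for convolution on $Q$, and put $\psi=\beta_\lambda*\nu_0$.

The following table defines a probability vector $\pi^s$ supported on side $s$, and lists its shift $\phi^s=\tau\pi^s$. The constant $c_s\in[1-2\delta,1]$ normalizes the total mass.

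| Layer $t$ | $\pi^s/c_s$ | $\phi^s/c_s$ |
|---|---|---|
| $0$ | $\psi$ | $\kappa_s\beta_\mu$ |
| $1,\dots,P-3$ | $\delta^t\,\beta_\lambda*\nu_0*\dots*\nu_t$ | $\delta^{t-1}\beta_\lambda*\nu_1*\dots*\nu_t$ |
| $P-2$ | $\mu^{2K}\beta_{\mu^{1/3}}$ | $\delta^{P-3}\beta_\lambda*\nu_1*\dots*\nu_{P-2}$ |
| $P-1$ | $\kappa_s\beta_\mu$ | $\mu^{2K}\beta_{\mu^{1/3}}$ |

Each convolution in the table is a product distribution with all odds in $[\lambda,1]$. Define

$$\pi=\tfrac12(\pi^++\pi^-),\qquad u^*=\pi^+-\pi^-,\qquad\phi=\phi^++\phi^- .$$

Layer $t$ will become dominant after $t$ returns. The last two layers recycle a layer that has just been dominant. Writing $\sigma\phi^s$ for the translate of $\phi^s$ by $\sigma$, we have

$$\pi^s=\delta\sum_{\sigma\subseteq B_0}\nu_0(\sigma)\,\sigma\phi^s\qquad\text{on layers }1,\dots,P-3.\tag{2}$$

### 4.2 The Rows

Let $b=\binom{r^2}{r}=r\binom{r^2-1}{r-1}$, which is even. List the $r$-element subsets of $B_0$ as $\sigma_1,\dots,\sigma_b$, and put $\sigma_0=\sigma_{b+1}=\varnothing$. The *nodes* of the circuit are

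$$X_i=\sigma_i\phi^{s_i}\qquad(0\le i\le b+1),$$

where $s_i$ is $+$ for even $i$ and $-$ for odd $i$. Two further nodes $X_{-1}$ and $X_{b+2}$ are the copies of $\beta_\mu$ on layer $0$ of side $+$ and side $-$, respectively. Put $\omega=\delta\nu_0(\sigma_1)/100$.

The row *aimed at* a nonnegative vector $f$ is $\rho=f/\phi$. Its *family* consists of the rows $\tau^tz\rho$, where $t\in\mathbb Z_P$ and $z$ ranges over the translations specified below. All members of a family have the same weight.

**Flips.** For each side $s$ and each $\sigma\subseteq B_0$, aim at $\sigma\phi^s$. This row depends on the position only through the bits in $\sigma$, and we use the translations $z\subseteq\sigma$ on side $s$. Each member has weight $\frac12(1-\zeta)\delta\nu_0(\sigma)$, reduced by $\omega$ if $(s,\sigma)$ is one of the pairs $(s_i,\sigma_i)$. The reduced weights are at least $40\omega$.

**Links.** For $0\le i\le b+2$, aim at $X_{i-1}+X_i$. For the *inner* links $1\le i\le b+1$, translate by subsets of $\sigma_{i-1}$ and $\sigma_i$ on their respective sides. For the two end links use only the zero translation. Each member has weight $\omega$.

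**Repairs.** For each $h=(s,t,j)$ with $t\ne0$, aim at $\mathbf 1_h+\mathbf 1_{(s,0,B)}$, and use all translations on side $s$.

**Blurs.** These families are defined differently. For a side $s$ and a set $S\subseteq B$, let $\rho(s,t,j)=\mu^{-|j\cap\operatorname{rot}^tS|}$, and let $\rho=0$ on the other side. This row is fixed by $\tau$. Its family consists of its translates by all $z\in Q$, with equal weights.

Every family is $G$-invariant as a multiset. The weights of the repairs and blurs are chosen in Lemma 4.1.

**Making the rows positive.** Let $\Lambda$ be large. Before forming the families, replace every zero entry by $\Lambda^{-1/2}$, and then divide layer $0$ of every aimed row by $\Lambda$. Let $v$ be $\phi$ with layer $0$ multiplied by $\Lambda$. We first analyze the limiting posteriors

$$p_d=\lim_{\Lambda\to\infty}\mathscr N(\rho_dv).$$

In terms of the original aimed row $\rho=f/\phi$, its family has three kinds of member:

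- The *matched* member, with $t=0$ and $z=0$, has posterior $\mathscr N(f)$.
- A *mismatched* member, with $t=0$ and $z\ne0$, has posterior $\mathscr N(\phi\cdot z\rho)$.
- A *shifted* member, with $t\ne0$, has posterior supported on layer $0$. There it is proportional to $\phi\cdot\tau^tz\rho$, or to $\phi$ if that product vanishes on the whole layer.

The posterior of a blur $z\rho$ is the normalized restriction of $\phi\cdot z\rho$ to layer $0$.

Let $d_i$ be the matched member of inner link $i$. It has no zero entries to replace, so its posterior does not depend on $\Lambda$. If $\gamma_i$ is $\tau$ followed by the translations $\sigma_{i-1}$ and $\sigma_i$ on their respective sides, then

$$p_{d_i}=\tfrac12(X_{i-1}+X_i)=\gamma_i\pi,\qquad X_{i-1}-X_i=\pm\gamma_iu^*.\tag{3}$$

### 4.3 Balance and Amplification

**Lemma 4.1 (Balance).** *The repairs and blurs can be given positive weights so that $\sum_dw_dp_d=\pi$. The repairs have total weight at most $\zeta^{1/2}$. The blur family $(s,S)$ has total weight at least $e^{-6r}2^{|S|}\psi(S)$. The average posteriors of the repair and blur families form a basis of $\mathbb R^{\mathcal H}$.*

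In particular, the weights sum to one. Since $p_{d_i}$ has full support, currents in the limiting system are well defined.

**Lemma 4.2 (Amplification).** *For each inner link $i$ there is a linear functional $I_i$ on $V$ with $I_i(u^*)\ge3/4$ such that, for all $u\in V$,*

$$|I_i(u)|\le\frac{\|u\|}2,\qquad\big\|u_{d_i}-I_i(u)(X_{i-1}-X_i)\big\|\le\frac{\|u\|}{40}.$$

Proposition 3.2 follows by taking $\Lambda$ finite, adding a row that leads from $\theta_0$ to $\pi$, and making the weights rational. Appendix B.3 does this while keeping equation (1) exact.

## 5. Stability at Typical Priors

The matrix in Theorem 3.1 is chosen after the prior. The next result shows that this order matters.

**Theorem 5.1.** *Let $\mathbf M$ be a positive $n\times m$ matrix with no two proportional columns. Fix $u\in V$, a real $n\times m$ matrix $\mathbf A$, and $h\in\mathcal H$. Let $F_h(\theta,\epsilon)$ be the failure probability for teacher $(\mathbf M,\theta)$ and learner $(\mathbf M+\epsilon\mathbf A,\theta+\epsilon u)$. For every compact $\mathcal K\subset\Delta^\circ$, as $\epsilon\downarrow0$,*

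$$\int_{\mathcal K}F_h(\theta,\epsilon)\,d\theta=O\big(\epsilon\log^{m/2}(1/\epsilon)\big).$$

*Moreover, $F_h(\theta,\epsilon)=O\big(\epsilon\log^{m/2+2}(1/\epsilon)\big)$ for Lebesgue-almost every $\theta$.*

*Remark 3.* The power of $\epsilon$ is optimal. If $u(h)<0$, Lemma 2.1 gives $F_h(\theta,\epsilon)\ge\epsilon|u(h)|/\theta(h)$.

The reason for the upper bound is that amplifying errors on average requires expanding volume in logarithmic coordinates. The volume reachable in $k$ rounds is only polynomial in $k$.

## 6. Related Work

The closest work is WWS, which supplies the model and the conjecture. Its Proposition 5.1 and the accompanying lemma describe SCBI under uniform data, and Lemma 2.1 builds on that description. I know of no published work that settles the conjecture.

Robustness of one round of cooperative inference was studied by Wang, Paranamana and Shafto (2019). Wang, Wang, Paranamana and Shafto (2020) proved that one round is smooth in the matrix and the marginals. Quantitative stability of a single entropic transport problem is treated by Deligiannidis, De Bortoli and Doucet (2021) and by Eckstein and Nutz (2021). Those results do not control the unbounded composition of scaling problems that occurs in SCBI. Driving two beliefs with the same randomness also appears in joint stochastic localization (Alberts, Xu and Ye, 2025).

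Several ideas in the proof have earlier sources. The exponent studied here is analogous to the uncertainty exponent of Grebogi, McDonald, Ott and Yorke (1983). Estimating such an exponent by an escape rate divided by an expansion rate is familiar from transient chaos (Kantz and Grassberger, 1985). The electrical estimates use standard methods (Doyle and Snell, 1984), and the bipartite Laplacian appears in the analysis of Sinkhorn scaling by Qu, Galichon, Gao and Ugander (2025). Sharing rows among many states was suggested by reversible computation (Bennett, 1973) and by the induced matchings of Ruzsa and Szemerédi (1978). The passage to equal weights follows the idea of averaging sets (Seymour and Zaslavsky, 1984).

## 7. Conclusions

The stability exponent of SCBI is $1$ at typical priors, but it has no positive lower bound over all matrices, even at the uniform prior. A power-law guarantee must therefore restrict the matrix, exclude some priors, or let the exponent depend on the problem.

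Our examples are extremely large, and we have not optimized their constants. We do not determine the exact rate at which the worst exponent decays with $m$, or whether logarithmic factors are necessary in Theorem 5.1.

## A. Proofs for the Model

### A.1 Proof of Lemma 2.1

Equation (1) is the martingale property. The teacher's probabilities telescope, so the law of the first $k$ data has density $\theta_k^T(h)/\theta_0^T(h)$ with respect to the uniform law. Bounded martingale convergence gives the equality. The inequality follows from $x(1-y)\ge(x-y)_+$ on $[0,1]^2$. ∎

### A.2 Proof of Lemma 2.2

We have $u_d(h)=w_dp_d(h)(x(h)-\langle p_d,x\rangle)$. Let $U=\{h:x(h)>\langle p_d,x\rangle\}$. Its indicator is a nondecreasing function of $x$, so $\langle\mathbf 1_U,u_{d'}\rangle=w_{d'}\operatorname{Cov}_{p_{d'}}(\mathbf 1_U,x)\ge0$ for every $d'$. Since the currents sum to $u$,

$$\tfrac12\|u_d\|=\langle\mathbf 1_U,u_d\rangle\le\langle\mathbf 1_U,u\rangle\le\tfrac12\|u\|.$$

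The derivative of $\mathscr N(\rho_dv)$ with respect to $\log v$ is $\Sigma(p_d)$, and that of the right side of (1) is $\bar\Sigma$. Both are invertible on $V$. Both maps are bijections from positive vectors modulo scalars onto $\Delta^\circ$. Hence $T_d$ is a diffeomorphism with derivative $\Sigma(p_d)\bar\Sigma^{-1}$. The law of total variance gives $\bar\Sigma\preceq\Sigma(\theta)$. ∎

## B. Proofs for the Construction

We use the following elementary estimates:

$$\nu_0(\varnothing)\ge e^{-r-2},\qquad\sum_\sigma\nu_0(\sigma)2^{|\sigma|}\le e^r,\qquad\frac1{r^2+1}\le b\,\nu_0(\sigma_1)\le1.\tag{4}$$

The last lower bound holds because $r$ is the mode of the binomial distribution with parameters $r^2$ and $1/r$. By (4), the total weight of all flips and links is at most

$$P\delta(e^r+4^r)\le\tfrac12\,5^r\delta\le1.\tag{5}$$

### B.1 Proof of Lemma 4.1

We first show that the unmatched flips and links have nearly deterministic posteriors.

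**Lemma B.1.** *A shifted or mismatched flip or link has posterior at most $\mu^{1/7}\pi$ off layer $0$, and puts mass at least $1-\mu^{1/7}$ on one hypothesis. For a shifted member this hypothesis has the form $(s,0,\varnothing)$. For a mismatched member it has the form $(s,0,\sigma\setminus z)$, where $\sigma$ and $z$ are its flip set and translation on side $s$. Also, $\sigma\phi^s\le\mu\pi$ on the last two layers for all $\sigma\subseteq B_0$.*

*Proof.* Consider a side on which the row is aimed at $\sigma\phi^s$. On a layer where $\phi^s$ has odds $(o_l)_{l\in B}$, the row equals $\prod_{l\in\sigma}o_l^{1-2j_l}$, where $j_l$ indicates whether $l\in j$. The end links also have this form off layer $0$, with $\sigma=\varnothing$, and they have no mismatched members.

On layers $1,\dots,P-2$, these values lie in $[e^{-r^4},e^{r^4}]$, and one bit changes them by a factor at most $\lambda^{-2}$. On layer $P-1$ they are integer powers of $\mu^{1/3}$, bounded by $\mu^{-r^2/3}$, and one bit changes them by a factor at most $\mu^{-2/3}$.

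For every translation $z$ it follows that

$$\phi\cdot z\rho\le e^{2r^4}\pi\ \text{ on layers }1,\dots,P-3,\qquad\phi\cdot z\rho\le\mu\pi\ \text{ on the last two layers}.\tag{6}$$

Indeed, (2) gives $\phi^s\le\pi^s/(\delta\nu_0(\varnothing))$ in the first range. On layer $P-2$ the left side is at most $\delta^{P-3}e^{r^4}\le\mu^{4K}$, while $\pi\ge\mu^{7K/3}/8$. On layer $P-1$ it is at most $\mu^{2K-r^2/3}$, while $\pi\ge\mu^{K+1}/8$. Taking $z=0$ proves the last assertion of the lemma.

For a shifted member, the posterior on each side in its support is proportional to a product distribution with odds at most $\mu^{1/3}$. If both sides occur, the masses at $(+,0,\varnothing)$ and $(-,0,\varnothing)$ have ratio $\mu^{-1/2+k/3}e^{O(r^4)}$ for some integer $k$. Since $|-\frac12+\frac k3|\ge\frac16$, one of these points has mass at least $1-\mu^{1/7}$.

For a mismatched member, consider $\phi\cdot z\rho$ on layer $0$ of side $s$. It is $c_s\kappa_s(1+\mu)^{-K}$ times a product over bits. The factors for bit values $(0,1)$ are

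$$(1,\mu)\ \text{ if }l\notin\sigma,\qquad(\mu,1)\ \text{ if }l\in\sigma\setminus z,\qquad(\mu^{-1},\mu^2)\ \text{ if }l\in z.$$

Its total mass is therefore $(1+o(1))\kappa_s\mu^{-|z|}$, and all but a fraction $K\mu$ lies at $\sigma\setminus z$. If both sides occur, their masses differ by a factor at least $\frac12\mu^{-1/2}$. Some side has $z\ne\varnothing$, so the normalizing constant is at least $\frac12\mu^{-1/4}$. By (6), the posterior off layer $0$ is at most $2\mu^{1/4}e^{2r^4}\pi$. These errors sum to less than $\mu^{1/7}$. ∎

**Balance off layer 0.** Each node $X_0,\dots,X_{b+1}$ receives weight $\omega/2$ from each of two matched links, which cancels the reduction in its flip weight. By (2), the matched flips and links contribute exactly $(1-\zeta)\pi$ on layers $1,\dots,P-3$.

Let $\xi$ be the part of $\pi$ off layer $0$ that remains after subtracting all flip and link contributions. Lemma B.1 and (5) give

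$$\tfrac12\zeta\pi\le\xi\le\pi\quad\text{off layer }0,\qquad\|\xi\|\le2\zeta .$$

Write $h+z$ for the translate of a hypothesis $h$ by $z$. The translate by $z$ of the repair for $h$ has posterior proportional to

$$\frac{\phi(h+z)}{\phi(h)}\,\mathbf 1_{h+z}+\mu^{-|z|}\,\mathbf 1_{(s,0,B+z)} .$$

Let $O_h$ be the sum of the posteriors in this family, restricted off layer $0$. It is supported on the side and layer of $h$, and satisfies

$$O_h(h)=\tfrac12,\qquad O_h(h+z)\le\mu^{|z|}\phi(h+z)/\phi(h).$$

Give each member of the family weight $2\xi(h)y_h$. The balance equations off layer $0$ become $y+Ey=\mathbf 1$, where $E$ has zero diagonal and, for $z\ne\varnothing$,

$$0\le E_{h,h+z}=\frac{2\xi(h+z)O_{h+z}(h)}{\xi(h)}\le\frac4\zeta\,\mu^{|z|}\,\frac{(\pi/\phi)(h+z)}{(\pi/\phi)(h)}\le\frac4\zeta\,\mu^{|z|/3}.$$

The last step uses the table: off layer $0$, one bit changes $\pi/\phi$ by a factor at most $\mu^{-2/3}$.

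The row sums of $E$ are at most $4\zeta^{-1}((1+\mu^{1/3})^K-1)\le1/4$. The system is thus invertible, and its solution has entries in $[2/3,4/3]$. The total repair weight is at most $6P2^K\zeta\le\zeta^{1/2}$.

**Balance on layer 0.** Fix a side $s$, and let $g(j)$ be the mass already placed at $(s,0,j)$ by flips, links and repairs. We claim that

$$g(j)\le5^r\delta\,r^{-|j|}\mathbf 1\{j\subseteq B_0\}+2\zeta^{1/2}.\tag{7}$$

The shifted flips and links and the matched end links concentrate at position $\varnothing$, and (5) bounds their weight. For each $\sigma\supseteq j$, the mismatched members concentrating at $(s,0,j)$ comprise at most one flip and $2\cdot2^r$ links. Their combined weight is at most $2^r\delta\nu_0(\sigma)$. Summing over $\sigma$ gives $2^r\delta r^{-|j|}$ when $j\subseteq B_0$, and zero otherwise. The repairs, the errors in concentration, and the layer $0$ parts of the vectors $\sigma\phi^s$ have total mass at most $2\zeta^{1/2}$. This proves (7).

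We have $\psi(j)\ge\frac12e^{-r-2}r^{-|j|}$ for $j\subseteq B_0$, and $\psi\ge\frac12\lambda^K$ everywhere. Since $5e<e^3$, inequality (7) yields

$$0\le g\le e^{-10r}\,\tfrac{c_s}2\,\psi.\tag{8}$$

It remains to express $\frac{c_s}2\psi-g$ using blurs. The blur for $S$ translated by $z$ has independent bits, with odds $\mu$ outside $S$, odds $1$ on $S\setminus z$, and odds $\mu^2$ on $S\cap z$. Its average over $z$ is a product distribution $Y_S$ with bit probabilities

$$a_0=\frac\mu{1+\mu}\ \text{ outside }S,\qquad a_1=\frac14+\frac{\mu^2}{2(1+\mu^2)}\ \text{ on }S.$$

The $Y_S$ form a basis of $\mathbb R^Q$. The dual basis is

$$\ell_S(j)=\prod_{l\in S}\frac{j_l-a_0}{a_1-a_0}\ \prod_{l\notin S}\frac{a_1-j_l}{a_1-a_0}.$$

Let $q_l$ be the bit probabilities of $\psi$. They satisfy $\sqrt{a_0}\le q_l\le2/r$ and $\sum_lq_l\le r+1$. Hence

$$\langle\psi,\ell_S\rangle\ge\prod_{l\in S}2q_l\prod_{l\notin S}e^{-5q_l}\ge e^{-5(r+1)}2^{|S|}\psi(S),$$

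$$\frac{\langle\psi,|\ell_S|\rangle}{\langle\psi,\ell_S\rangle}\le\prod_{l\in S}\frac{q_l+a_0}{q_l-a_0}\prod_{l\notin S}\frac{a_1+q_l}{a_1-q_l}\le\prod_le^{9q_l}\le e^{9(r+1)}.$$

By (8), the coefficient of $Y_S$ in $\frac{c_s}2\psi-g$ is at least

$$\tfrac{c_s}2(1-e^{9-r})\langle\psi,\ell_S\rangle\ge e^{-6r}2^{|S|}\psi(S).$$

Use this coefficient as the total weight of the blur family. Finally, the $O_h$ form a basis off layer $0$, and the blur averages form a basis on layer $0$ and vanish elsewhere. This proves the basis assertion. ∎

### B.2 Proof of Lemma 4.2

**The direction of the current.** Let $x$ be the potential of $u$, and define

$$I_i(u)=\tfrac\omega4\langle X_{i-1}-X_i,x\rangle.$$

The covariance formula for an equal mixture gives

$$u_{d_i}=\tfrac\omega2\Sigma(X_{i-1})x+\tfrac\omega2\Sigma(X_i)x+I_i(u)(X_{i-1}-X_i).$$

Each of the two nodes is the posterior of a matched flip of weight at least $40\omega$. Lemma 2.2, applied to those flips, bounds each of the first two terms by $\|u\|/80$. Also, $I_i(u)$ is the sum of $u_{d_i}$ over side $s_{i-1}$. Thus $|I_i(u)|\le\|u_{d_i}\|/2\le\|u\|/2$.

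Let $u^0$ equal $\psi$ on layer $0$ of side $+$, equal $-\psi$ on layer $0$ of side $-$, and vanish elsewhere. Since $\|u^*-u^0\|\le8\delta$, it suffices to prove that $I_i(u^0)\to1$ as $r\to\infty$, uniformly in $i$.

**The energy.** From now on let $x$ be the potential of $u^0$, and put

$$\mathcal E=\langle u^0,x\rangle=\sum_dw_d\operatorname{Var}_{p_d}(x).$$

The matched member of each link $k$, including the end links, gives

$$|\langle X_{k-1}-X_k,x\rangle|\le2\sqrt{\mathcal E/\omega}.\tag{9}$$

Fix a side $s$, and write $x_S=x(s,0,S)$. The blurs for $S$ with $z\cap S=\varnothing$ have total weight at least $e^{-6r}\psi(S)$. Their posterior gives each of $\varnothing$ and $S$ probability at least $2^{-|S|-1}$. Therefore

$$\mathcal E\ge\tfrac14e^{-6r}\sum_S\psi(S)2^{-|S|}(x_S-x_\varnothing)^2.$$

We have $\sum_S\psi(S)2^{|S|}\le e^{r+1}$ and $\beta_\mu\le2\beta_\lambda\le e^{2r}\psi$. By Cauchy–Schwarz,

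$$\Big|\sum_S(\psi-\beta_\mu)(S)\,x_S\Big|\le e^{2r}\sum_S\psi(S)|x_S-x_\varnothing|\le e^{6r}\sqrt{\mathcal E}.\tag{10}$$

Telescope $u^0$ along $X_{-1},\dots,X_{b+2}$, using (10) at the two ends and (9) between consecutive nodes. This gives

$$\sqrt{\mathcal E}\le2e^{6r}+2(b+3)\omega^{-1/2}=e^{O(r\log r)}.\tag{11}$$

**The leakage.** Partition $\mathcal H$ into *cells*: the two sets $\{s\}\times\{0\}\times Q$, and the sets

$$\{(s,t,j):t\ne0,\ j\cap B_0=\sigma\}\qquad(s\in\{+,-\},\ \sigma\subseteq B_0).$$

On layers $1,\dots,r-1$, the bits of $B_0$ have odds $\lambda$ under $\phi^s$. All other layers have total mass at most $3\delta^{r-1}$. Thus $\sigma\phi^s$ has all but $\eta=e^{-r^2/2}$ of its mass in the cell $(s,\sigma)$. The nodes $X_{-1},\dots,X_{b+2}$ concentrate in distinct cells. By Lemma B.1, every posterior except those of repairs and matched links has all but $\eta$ of its mass in one cell.

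Let $U$ be the union of the cells of $X_{-1},\dots,X_{i-1}$. Put $\chi_d=\mathbf 1_U$ for $d\ne d_i$, and let $\chi_{d_i}$ be $\mathbf 1_U$ minus the indicator of side $s_{i-1}$. For every link other than $i$, the cells of its two nodes are both inside $U$ or both outside. The function $\chi_{d_i}$ vanishes on the cells of $X_{i-1}$ and $X_i$. Hence $\operatorname{Var}_{p_d}(\chi_d)\le\eta$ for every row that is not a repair.

Since $\langle\mathbf 1_U,u^0\rangle=1$, Cauchy–Schwarz gives

$$|1-I_i(u^0)|=\Big|\sum_dw_d\operatorname{Cov}_{p_d}(\chi_d,x)\Big|\le\sqrt{(\eta+\zeta^{1/2})\,\mathcal E}.$$

By (11), this is at most $e^{-r^2/4+O(r\log r)}$, which tends to zero. ∎

### B.3 Proof of Proposition 3.2

**The limiting system.** Let $u=tu^*+y\in\mathcal C$ be nonzero. Then $\|u\|\le\frac52|t|$, and Lemma 4.2 gives $|I_i(u)|\ge|t|/2$. By (3),

$$\gamma_i^{-1}u_{d_i}=\pm I_i(u)u^*+y',\qquad\|y'\|\le|t|/16\le|I_i(u)|/8.$$

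This vector lies in the interior of $\mathcal C$ and has norm at least $\frac{15}{16}|t|\ge\frac38\|u\|$. Since $\omega\le r^{-r}/100$, the map $\Sigma(p_{d_i})\bar\Sigma^{-1}$ satisfies property 3 in place of $DT_{d_i}(\pi)$. By (4),

$$(b+1)\omega\ge\frac{\delta}{100(r^2+1)}>e^{-14r},$$

which is the weighted form of property 2. The unit vectors of $\mathcal C$ form a compact set, so both properties survive sufficiently small changes of the weights and of $\bar\Sigma$. All changes below are taken this small.

**Finite $\Lambda$.** For positive vectors $\rho$ and $v'$, write

$$O(\rho,v')=\frac1{|G|}\sum_{\gamma\in G}\mathscr N((\gamma\rho)v').$$

This is the average posterior of the family of $\rho$. By Lemma 4.1, for large finite $\Lambda$ the vectors $O(\rho,v)$ of the repair and blur families still form a basis. A small adjustment of their positive weights therefore gives (1) with $\theta=\pi$ exactly. Fix such a $\Lambda$. The posteriors span $\mathbb R^m$, so the rows do too.

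**Adjustable rows.** The image of $\rho\mapsto O(\rho,v)$ affinely spans the hyperplane of vectors with sum one. The images of its derivatives consequently span $V$. Otherwise some nonzero vector of $V$ would be orthogonal to all derivatives, and would have constant inner product with the image, because the domain is connected.

Choose finitely many positive rows $\rho'_1,\dots,\rho'_N$ whose derivatives together span $V$. Add their $G$-orbits as new families with small positive weights, and restore (1) by adjusting the repair and blur weights again.

**The starting row and rational weights.** Let $\rho^{(a)}$, $a\ge1$, represent all families so far, with total weights $W_a$. Consider the equations

$$\sum_{a\ge1}W_aO(\rho^{(a)},v)+W_0O(\pi/v^0,v)=\pi,$$

$$\sum_{a\ge1}W_aO(\rho^{(a)},v^0)+W_0O(\pi/v^0,v^0)=\theta_0.$$

The unknowns are $\rho'_1,\dots,\rho'_N$ and the positive vector $v^0$. The parameters are the weights, constrained to sum to one.

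At $W_0=0$ we have a solution, with $v^0$ the scaling vector of $\theta_0$. There the first equation does not involve $v^0$, and its derivative in the adjustable rows maps onto $V$. The derivative of the second equation in $v^0$ also maps onto $V$. The joint derivative is thus onto $V\times V$. By the implicit function theorem, nearby solutions exist for all nearby weights. Choose rational weights with $W_0>0$, and repeat rows to make all weights equal.

The resulting matrix is positive, $G$-invariant and of rank $m$. The two equations say that $v$ and $v^0$ are the scaling vectors of $\pi$ and $\theta_0$. The row $\rho_{d_0}=\pi/v^0$ sends $\theta_0$ to $\pi$. The inner links and $v$ are unchanged, so (3) gives the rest of property 1. ∎

## C. Proof of Theorem 3.1

Take the objects of Proposition 3.2. By property 3, compactness and Taylor's theorem, there are $R,\eta\in(0,1/10)$ with the following property. Whenever $x\in\mathcal C$, $0<\|x\|\le R$, and $y\in V$ has $\|y\|\le\eta\|x\|$, the vector

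$$x'=\gamma_i^{-1}T_{d_i}(\pi+x)-\pi+y\qquad(i\ge1)$$

satisfies

$$x'\in\mathcal C,\qquad\|x'\|\ge r^r\|x\|,\qquad\pi+x'\ge\pi/2.\tag{12}$$

If the matrix has $n_0$ rows, Lemma 2.2 shows that each $T_d$ is $n_0$-Lipschitz. Repeating all rows equally often does not change these maps. Do so until the number $n$ of rows satisfies $8n_0/n\le\eta$, and property 2 holds even with one datum left out. Call the result $\mathbf M$. From now on $d_0$ denotes one particular copy of the starting row.

**The two learners.** Write $T_d^L$ for the learner's maps. We arrange that, for small $\epsilon$:

- (a) The vector $T_{d_0}^L\theta_0^L-\pi$ lies in $\mathcal C$ and has norm between $\epsilon$ and $3\epsilon$.
- (b) Uniformly in $\theta$, the distance $\|T_d^L\theta-T_d\theta\|$ is at most $\eta\epsilon$ for $d\ne d_0$, and is $O(\epsilon)$ for $d=d_0$.

For the prior perturbation, take $u=DT_{d_0}(\theta_0)^{-1}u^*$. The vector in (a) is $\epsilon u^*+O(\epsilon^2)$, and (b) is trivial.

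For the matrix perturbation, multiply row $d_0$ by $1+\epsilon u^*/\pi$, whose entries are $1\pm2\epsilon$. This defines $\mathbf A$. For a fixed scaling vector, the posterior of that row changes by at most $8\epsilon$. Thus the learner's scaling vector for $\theta$ is the teacher's scaling vector for some $\theta'$ with $\|\theta'-\theta\|\le8\epsilon/n$. We obtain

$$T_d^L\theta=T_d\theta'\quad(d\ne d_0),\qquad T_{d_0}^L\theta=\mathscr N\big((1+\epsilon u^*/\pi)\,T_{d_0}\theta'\big).$$

This proves (b). It also shows that the vector in (a) is $\epsilon u^*+y+O(\epsilon^2)$ with $\|y\|\le\eta\epsilon$, which proves (a).

**Separating the agents.** Use independent uniform data. With probability $1/n$ the first datum is $d_0$.

Suppose that the beliefs are $\gamma\pi$ and $\gamma(\pi+x)$, where $\gamma\in G$, $x\in\mathcal C$ and $\epsilon\le\|x\|\le R$. With probability at least $e^{-14r}$, the next datum differs from $d_0$ and has row $\gamma\rho_{d_i}$ for some $i\ge1$. By $G$-invariance and (b), the new beliefs are $\gamma\gamma_i\pi$ and $\gamma\gamma_i(\pi+x')$, with $x'$ as in (12).

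At most $k=\lceil\log(1/\epsilon)/(r\log r)\rceil$ such steps are needed to make the distance exceed $R$. Hence, with probability at least

$$n^{-1}e^{-14rk}\ge n^{-1}e^{-14r}\epsilon^\alpha,$$

the pair of beliefs enters the compact set

$$\mathcal K=\{(\gamma\pi,\gamma\theta'):\ \gamma\in G,\ \theta'\in\Delta^\circ,\ \theta'\ge\pi/2,\ \|\theta'-\pi\|\ge R\}$$

by round $k+1$. Let $N$ be the entrance time, truncated at $k+1$.

**Every hypothesis is affected.** Fix $h$ and distinct $\theta,\theta'\in\Delta^\circ$. Normalize their scaling vectors so that $v(h)=v'(h)=1$. Then $(T_d\theta)(h)=\rho_d(h)/\langle\rho_d,v\rangle$. If $(T_d\theta)(h)=(T_d\theta')(h)$ for all $d$, then $\mathbf Mv=\mathbf Mv'$, contradicting rank $m$. By compactness there is $c_1>0$ such that

$$\frac1n\sum_d\big|(T_d\theta)(h)-(T_d\theta')(h)\big|\ge c_1\qquad\text{for all }(\theta,\theta')\in\mathcal K\text{ and all }h.$$

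By (b), the bound holds with $c_1/2$ when $T_d\theta'$ is replaced by $T_d^L\theta'$ and $\epsilon$ is small.

The bounded martingale $Z_j=\theta_j^T(h)-\theta_j^L(h)$ therefore satisfies $\mathbb E|Z_\infty|\ge\mathbb E|Z_{N+1}|\ge c_2\epsilon^\alpha$ for some $c_2>0$. Lemma 2.1 gives

$$\theta_0(h)F_h\ge\tfrac12\big(\mathbb E|Z_\infty|+Z_0\big)\ge\tfrac12c_2\epsilon^\alpha-O(\epsilon).$$

For large $r$ we have $\alpha<1$, so the last term is negligible. Finally, $\log m\le r^3$ gives $\alpha\le42/\log\log m$. ∎

## D. Proof of Theorem 5.1

Fix $\mathcal K$. Choose $t_0>0$ so that, for $0\le t\le t_0$, the matrices $\mathbf M+t\mathbf A$ are positive with no proportional columns, and the sets $\mathcal K+tu$ lie in one compact subset of $\Delta^\circ$. Let $\rho_d^t$ be the rows of these matrices. Let $\theta_k^t$ be the beliefs obtained from $(\mathbf M+t\mathbf A,\theta+tu)$, using the same uniform data for all $t$. Constants below do not depend on $t$, $k$ or $\theta\in\mathcal K$.

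**Reduction to finitely many rounds.** One update multiplies coordinate $i$ by $nq_i(d)$, where $q_i$ is the distribution on data proportional to $\rho_d^t(i)/\langle\rho_d^t,v\rangle$. These distributions are positive and continuous for $t\in[0,t_0]$ and $v$ in the closed simplex. They are distinct for distinct $i$. By compactness, $\sum_d\sqrt{q_i(d)q_j(d)}\le\varrho<1$ for $i\ne j$.

It follows that $\mathbb E\sqrt{\theta_k^t(i)\theta_k^t(j)}\le\varrho^k$. Thus $\theta_\infty^t(h)\in\{0,1\}$ almost surely, and

$$\mathbb E|\theta_\infty^t(h)-\theta_k^t(h)|=2\,\mathbb E\big[\theta_k^t(h)(1-\theta_k^t(h))\big]\le2m\varrho^k.$$

With a dot denoting the derivative in $t$, Lemma 2.1 gives

$$\theta(h)F_h(\theta,\epsilon)\le\mathbb E|\theta_\infty^0(h)-\theta_\infty^\epsilon(h)|\le4m\varrho^k+\int_0^\epsilon\mathbb E\|\dot\theta_k^t\|\,dt.\tag{13}$$

**Growth of the derivative.** Fix $t$ and drop it from the notation. Define

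$$\mathcal I_k=\sum_i\frac{\dot\theta_k(i)^2}{\theta_k(i)}=\langle\dot\theta_k,\Sigma(\theta_k)^{-1}\dot\theta_k\rangle,\qquad J(\theta_k)=\frac{\det\Sigma(\theta_k)}{\det\bar\Sigma},\qquad J_k=\prod_{j<k}J(\theta_j),$$

where $\bar\Sigma$ is evaluated at $\theta_k$. By Lemma 2.2, all eigenvalues of $\bar\Sigma^{-1}\Sigma(\theta_k)$ are at least one. The largest is therefore at most their product, so

$$\bar\Sigma^{-1}\preceq J(\theta_k)\,\Sigma(\theta_k)^{-1}.$$

Put $p_d=T_d\theta_k$ and $a_d=\dot\rho_d/\rho_d$. Differentiating (1) gives

$$\dot p_d=\Sigma(p_d)(x+y+a_d),\qquad\text{where }\ \bar\Sigma x=\dot\theta_k,\quad\sum_d\Sigma(p_d)(y+a_d)=0.$$

The last equation says that $y$ minimizes $\sum_d\operatorname{Var}_{p_d}(y+a_d)$. It also makes the cross term with $x$ vanish. Conditionally on the first $k$ data,

$$\mathbb E[\mathcal I_{k+1}\mid d_1,\dots,d_k]=\langle\dot\theta_k,\bar\Sigma^{-1}\dot\theta_k\rangle+\frac1n\sum_d\operatorname{Var}_{p_d}(y+a_d)\le J(\theta_k)\,\mathcal I_k+C.$$

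Since $J_{k+1}\ge1$ is determined by those data, induction gives $\mathbb E(\mathcal I_k/J_k)\le C(k+1)$. Two applications of Cauchy–Schwarz yield

$$\mathbb E\|\dot\theta_k\|\le\mathbb E\sqrt{\mathcal I_k}\le\sqrt{C(k+1)\,\mathbb EJ_k}.\tag{14}$$

**The volume bound.** Identify a belief with its logarithm modulo constants. In these coordinates one update has derivative $\bar\Sigma^{-1}\Sigma(\theta_k)$. Thus, for each fixed sequence of data, $J_k$ is the Jacobian of the injective map from the prior to $\theta_k$.

The multipliers $nq_i(d)$ are bounded above and away from zero, so each update moves a point by a bounded distance. The image of $\mathcal K+tu$ after $k\ge1$ rounds therefore lies in a ball of radius $O(k)$ in dimension $m-1$. On compact subsets of $\Delta^\circ$, Lebesgue measure in the two coordinate systems is comparable. Changing variables and averaging over the data gives

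$$\int_{\mathcal K}\mathbb EJ_k\,d\theta\le Ck^{m-1}.$$

By (14) and Cauchy–Schwarz, $\int_{\mathcal K}\mathbb E\|\dot\theta_k\|\,d\theta\le Ck^{m/2}$. Taking $k=\lceil\log\epsilon/\log\varrho\rceil$ in (13) proves the first assertion.

For the second, let $H_j(\theta)$ be the right side of (13) at $\epsilon=2^{-j}$, with this choice of $k$ and with $j$ large. It bounds $\theta(h)F_h(\theta,\epsilon)$ for every $\epsilon\le2^{-j}$, and its integral over $\mathcal K$ is $O(2^{-j}j^{m/2})$. The series $\sum_j2^jj^{-m/2-2}H_j$ is therefore integrable, and so finite almost everywhere on $\mathcal K$. Exhausting $\Delta^\circ$ by compact sets completes the proof. ∎

## References

Alberts, T., Xu, Y., and Ye, Q. Joint stochastic localization and applications. arXiv:2505.13410, 2025.

Bennett, C. H. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.

Deligiannidis, G., De Bortoli, V., and Doucet, A. Quantitative uniform stability of the iterative proportional fitting procedure. arXiv:2108.08129, 2021.

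Doyle, P. G. and Snell, J. L. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

Eckstein, S. and Nutz, M. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. arXiv:2110.06798, 2021.

Grebogi, C., McDonald, S. W., Ott, E., and Yorke, J. A. Final state sensitivity: an obstruction to predictability. *Physics Letters A*, 99, 1983.

Kantz, H. and Grassberger, P. Repellers, semi-attractors, and long-lived chaotic transients. *Physica D*, 17, 1985.

Qu, Z., Galichon, A., Gao, W., and Ugander, J. On Sinkhorn's algorithm and choice modeling. 2025.

Ruzsa, I. Z. and Szemerédi, E. Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*, 18, 1978.

Seymour, P. D. and Zaslavsky, T. Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics*, 52, 1984.

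Sinkhorn, R. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, 74, 1967.

Wang, J., Wang, P., and Shafto, P. Sequential cooperative Bayesian inference. *ICML*, 2020. arXiv:2002.05706.

Wang, P., Paranamana, P., and Shafto, P. Generalizing the theory of cooperative inference. *AISTATS*, 2019. arXiv:1810.02423.

Wang, P., Wang, J., Paranamana, P., and Shafto, P. A mathematical theory of cooperative communication. *NeurIPS*, 2020. arXiv:1910.02822.
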